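# The Graphical Lasso Is Slow Even When Well Conditioned: A Sharp Threshold for Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, the lasso predicts at the "slow rate" only when the design is badly conditioned. We ask whether the same holds for maximum regularized likelihood estimators in graphical models, and we show that it does not. Consider $p\times p$ precision matrices with at most $d$ non-zero entries per row and eigenvalues in $[1/\kappa,1]$, where $\kappa>1$ is arbitrarily close to one. The worst-case Kullback–Leibler loss of the graphical lasso with tuning parameter $r$ jumps at $rd=1$. Below this threshold, it is at most of order $r^2dp$. Above it, it is exactly of order $r\sqrt d\,p$, the value of the assumptionless bound of Zhuang and Lederer. In high dimensions, no choice of $r$ avoids the slow rate until the sample size reaches order $d^2\log p$. High-temperature Ising models show the same two regimes.

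## 1. Introduction

### 1.1 Overview

Zhuang & Lederer (2017) bound the Kullback–Leibler loss of maximum regularized likelihood estimators (MRLEs) by the tuning parameter times the size of the true parameter. Their *penalty bound* requires no eigenvalue conditions. For the graphical lasso with $n$ observations, $p$ variables, degree $d$, and bounded spectrum, it gives a loss per variable of order $\sqrt{d\log p/n}$. A *sparsity bound* would give the square of this, $d\log p/n$.

In regression, penalty bounds matter for sparse targets because the design can be bad: under a restricted eigenvalue condition, the sparsity bound takes over. Zhuang and Lederer accordingly conjecture that counter-examples to fast rates in other models can be built along the lines of those in regression.

We ask a different question. *Can the penalty bound be the true rate for a sparse model whose Fisher information is almost the identity?* For least squares, this is impossible. For graphical models, we show that it happens, and we determine when.

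The cause is that second-moment matrices are positive semi-definite. The $\ell_1$-regularizer moves the fitted second moments by $r$ times a matrix of signs. A sign matrix of degree $d$ can have an eigenvalue close to $-d$ even if the precision matrix is close to the identity. Once $rd>1$, the true signs are then incompatible with any distribution, and the estimator has to move far enough to change them.

Section 2 gives a general inequality that bounds the loss of MRLEs from both sides. Section 3 contains the main results, and Section 4 lists what remains open. The proofs are in Appendices A and B. They draw on noise bounds from Appendix C and on bounds for rate functions from Appendix D.

### 1.2 Related Literature

Penalty bounds in Kullback–Leibler loss also appear in maximum entropy estimation (Dudík et al., 2007). Slow-rate lower bounds for regression are due to Foygel & Srebro (2011), Dalalyan et al. (2017), and Zhang et al. (2017), and Bellec (2018) ties the bias of the lasso to the compatibility constant. These slow-rate examples are badly conditioned, as they must be in view of Bickel et al. (2009).

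For the graphical lasso (Yuan & Lin, 2007; Friedman et al., 2008), Rothman et al. (2008) obtain the squared Frobenius error $(p+s)\log p/n$ under bounded eigenvalues, where $s$ is the number of edges. Their proof requires this quantity to tend to zero. The extensions to $p\gg n$ without irrepresentability in Janková & van de Geer (2018) also restrict the total number of edges. Ravikumar et al. (2011) need only $n\gtrsim d^2\log p$, but they assume irrepresentability and bounds on certain $\ell_\infty$-operator norms. Loh & Wainwright (2017) avoid irrepresentability by combining a non-convex regularizer with a spectral constraint.

The negative results that we know of concern support recovery without irrepresentability (Meinshausen, 2008) or experiments with badly conditioned models (Kelner et al., 2019). We are not aware of an earlier slow-rate lower bound for prediction with the graphical lasso in well-conditioned models.

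### 1.3 Our Contribution

Our main result is that the penalty bound is attained, up to a constant, by sparse Gaussian models that are arbitrarily close to the identity in operator norm. Theorem 2 shows that this starts exactly at $rd=1$. Theorem 3 shows that in high dimensions, even an oracle choice of the tuning parameter does not help. Theorem 4 establishes both regimes for Ising models.

## 2. General Theory

Let $X^1,\dots,X^n$ be independent draws from a member $f_{\Lambda^*}$ of an exponential family
$$
f_\Lambda(x)=\exp\big(-\tfrac12\langle\Lambda,T(x)\rangle-\tfrac12a(\Lambda)\big)\qquad(\Lambda\in\mathcal L),
$$
where $\mathcal L$ is a subset of a Euclidean space. Write $S:=\sum_iT(X^i)/n$, $\Sigma:=\mathbb E\,T(X^1)$, and $W:=S-\Sigma$. Given a real-valued regularizer $u$ and $r>0$, an MRLE $\widehat\Lambda_r$ is a minimizer over $\mathcal L$ of
$$
F_r(\Lambda):=\langle S,\Lambda\rangle+a(\Lambda)+ru(\Lambda).
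$$
Our loss is twice the Kullback–Leibler divergence for one observation,
$$
\ell(\Lambda):=2\,\mathrm{KL}(f_{\Lambda^*}\|f_\Lambda)=\langle\Sigma,\Lambda-\Lambda^*\rangle+a(\Lambda)-a(\Lambda^*).
$$
We also use the *gain* and the *rate function*,
$$
G_r:=F_r(\Lambda^*)-F_r(\widehat\Lambda_r)\ge0,\qquad
J(V):=\sup_{\Lambda\in\mathcal L}\big\{\langle V,\Lambda^*-\Lambda\rangle-\ell(\Lambda)\big\}.
$$
In a full exponential family, $J$ is twice the Cramér transform. It measures the cost of moving the mean of $T$ from $\Sigma$ to $\Sigma+V$. We call $Z$ *admissible* if $\langle Z,\Lambda\rangle\le u(\Lambda)$ for all $\Lambda$.

**Theorem 1 (two-sided oracle inequality).** *Let $Z$ be admissible, and let $V:=W+rZ$. For every $t>0$,*
$$
(t-1)\,\ell(\widehat\Lambda_r)+t\,G_r\le J(tV)+t\,r\big(u(\Lambda^*)-\langle Z,\Lambda^*\rangle\big).
$$

If $-W/r$ is admissible, we can take $V=0$ and let $t\to\infty$. This recovers the bound $\ell(\widehat\Lambda_r)\le ru(\Lambda^*)+ru(-\Lambda^*)$ of Zhuang & Lederer (2017).

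If instead $\langle Z,\Lambda^*\rangle=u(\Lambda^*)$, the direction of the bound depends on $t$:
$$
\ell(\widehat\Lambda_r)\le\frac{J(tV)}{t-1}\quad(t>1),\qquad\qquad
\ell(\widehat\Lambda_r)\ge t\,G_r-J(tV)\quad(0<t<1).\tag{1}
$$
The first inequality is a likelihood version of the subdifferential bounds of Oymak & Hassibi (2016). The second shows that the loss is large whenever some parameter beats $\Lambda^*$ in the objective by a wide margin. Bellec (2017) gives different two-sided bounds for least squares.

## 3. Examples

From now on, $T(x)=xx^\top$, the parameters are symmetric $p\times p$ matrices, and
$$
u(\Lambda):=\sum_{i\ne j}|\Lambda_{ij}|+\omega\sum_i|\Lambda_{ii}|\qquad(\omega\in\{0,1\}).
$$
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. For $\kappa>1$, the parameter class is
$$
\mathcal U(\kappa,d):=\big\{\Lambda:\ \kappa^{-1}I\preceq\Lambda\preceq I,\ \text{every row has at most $d$ non-zero entries}\big\}.
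$$
The rows of such matrices have Euclidean norm at most one, so that $u(\Lambda)\le\sqrt d\,p$.

### 3.1 Gaussian Graphical Models

Let $X^i\sim\mathcal N(0,\Sigma)$ with $\Sigma=(\Lambda^*)^{-1}$, and let $\mathcal L$ be the positive definite cone. Then $\widehat\Lambda_r$ is the graphical lasso, with or without a penalty on the diagonal, and $\ell$ is Stein's loss. The restriction $\Lambda^*\preceq I$ only fixes the scale. The Hessian of the objective's smooth part at $\Lambda^*$ is $\Sigma\otimes\Sigma$, whose eigenvalues lie in $[1,\kappa^2]$.

We begin with tuning parameters above the noise level.

**Theorem 2 (sharp threshold).** *Fix $\kappa>1$ and $\gamma\in(0,1)$. There are $c,C>0$, depending only on $\kappa$ and $\gamma$, such that the following holds whenever*
$$
C\le d\le p\qquad\text{and}\qquad C\sqrt{\log p/n}\le r\le1/\sqrt d.\tag{2}
$$

*(i) Suppose that $rd\le1-\gamma$. For every $\Lambda^*\in\mathcal U(\kappa,d)$, with probability at least $0.9$,*
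$$
\ell(\widehat\Lambda_r)\le50\,\gamma^{-2}\,r^2d\,p.
$$

*(ii) Suppose that $rd\ge1+\gamma$. For every $\Lambda^*\in\mathcal U(\kappa,d)$, we have $\ell(\widehat\Lambda_r)\le5r\sqrt d\,p$ with probability at least $0.9$. For some $\Lambda^*\in\mathcal U(\kappa,d)$, with probability at least $0.9$,*
$$
\ell(\widehat\Lambda_r)\ge c\,r\sqrt d\,p,\qquad\|\widehat\Lambda_r-\Lambda^*\|_F^2\ge c\,p,
$$
*and at least $c\,dp$ non-zero entries of $\Lambda^*$ are estimated as zero or with the wrong sign.*

As $rd$ moves from $1-\gamma$ to $1+\gamma$, the worst-case loss per variable thus rises from $O(1/d)$ to order $1/\sqrt d$. Beyond the threshold, the Frobenius error is, up to a constant, no smaller than that of the estimator $I$, which ignores the data. In particular, the rate of Rothman et al. (2008) does not extend to all sample sizes.

The hard instances satisfy the usual identifiability conditions. Their graphs are disjoint cliques, so the block of $\Sigma\otimes\Sigma$ between edges and non-edges vanishes, and irrepresentability holds with the best possible constant. Every edge weight is at least of order $1/\sqrt d$, which is far above $r$ near the threshold.

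To see the mechanism, consider the optimality condition $\widehat\Lambda_r^{-1}=S+r\widehat Z$, where $\widehat Z$ is a subgradient of $u$ at $\widehat\Lambda_r$. Take a clique of size $d$ in which most entries of $\Lambda^*$ are slightly negative and a few are larger and positive, so that the entries balance on average. Such a matrix can be close to the identity. If the estimator kept the true signs, the fitted variance along the normalized all-ones vector of the clique would be about $1-rd<0$. Many signs must therefore change, and this costs order $\sqrt d$ per clique. For larger $r$, we use Hadamard matrices to create about $(rd)^2$ such directions in each clique.

One might try to stay below the threshold by lowering $r$. The next result rules this out.

**Theorem 3 (slow rate for all tuning parameters).** *Fix $\kappa>1$. There are $c,C>0$, depending only on $\kappa$, with the following property. If*
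$$
p\ge\max\{C,n^2\}\qquad\text{and}\qquad d(\log p)^9\le n\le\tfrac19\,d^2\log p,
$$
*then there is a $\Lambda^*\in\mathcal U(\kappa,d)$ such that, with probability at least $0.9$,*
$$
\inf_{r>0}\ell(\widehat\Lambda_r)\ge c\,p\sqrt{\frac{d\log p}{n}}
\qquad\text{and}\qquad
\inf_{r>0}\|\widehat\Lambda_r-\Lambda^*\|_F^2\ge\frac{c\,p}{(\log p)^4}.
$$

The infima are inside the probability, so the result covers cross-validation and every other data-driven calibration. Together with Theorem 2, it gives the following worst-case losses per variable for the optimally tuned graphical lasso when $p\ge n^2$ and $d$ is large.

| Sample size | Loss per variable |
|---|---|
| $d(\log p)^9\le n\le\frac19d^2\log p$ | exactly of order $\sqrt{d\log p/n}$ |
| $n\ge Cd^2\log p$ | at most of order $d\log p/n$ |

Near $n=d^2\log p$, multiplying the sample size by a constant therefore reduces the worst-case loss by a factor of order at least $\sqrt d$.

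The slow rate is a property of the estimator, not of the class. Suppose that we optimize over $\mathcal L=\{0\prec\Lambda\preceq KI\}$ for some $K\ge1$, a constraint also used by Loh & Wainwright (2017). Strong convexity of $-\log\det$ on this set gives $\ell(\Lambda)\ge\|\Lambda-\Lambda^*\|_F^2/(2K^2)$, and hence $J(V)\le K^2\|V\|_F^2/2$ for all $V$. Inequality (1), with $t=2$ and the matrix $V$ in (B3) below, then yields
$$
\ell(\widehat\Lambda_r)\le8K^2r^2d\,p\qquad\text{for all }r\ge\|W\|_\infty.
$$
The constrained estimator thus attains $d\log p/n$ in both rows of the table.

### 3.2 Ising Models

Now let $f_\Lambda(x)\propto\exp(-x^\top\Lambda x/2)$ on $\{-1,1\}^p$, let $\mathcal L$ be the set of all symmetric matrices, and let $\omega=0$. The diagonal of $\Lambda$ does not affect the distribution. The class $\mathcal U(\kappa,d)$ therefore covers all zero-field Ising models of degree less than $d$ whose interaction matrix has its spectrum in an interval of length $1-1/\kappa$. As $\kappa$ grows, this exhausts the spectral high-temperature regime of Bauerschmidt & Bodineau (2019) and Eldan et al. (2022).

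**Theorem 4 (Ising models).** *Fix $\kappa>1$ and $\gamma\in(0,1)$. There are $c,C>0$, depending only on $\kappa$ and $\gamma$, such that the following holds under (2).*

*(i) If $rd\le c$, then for every $\Lambda^*\in\mathcal U(\kappa,d)$, we have $\ell(\widehat\Lambda_r)\le Cr^2d\,p$ with probability at least $0.9$.*

*(ii) If $rd\ge1+\gamma$, all conclusions of Theorem 2(ii) hold.*

The rate function has no closed form here. The main step is Lemma D2, which shows that every off-diagonal perturbation $V$ of the second moments with small operator norm can be realized at a Kullback–Leibler cost of order $\|V\|_F^2$.

## 4. Discussion

The assumptionless bound of Zhuang & Lederer (2017) is sharp for the graphical lasso in a stronger sense than it is for the lasso. Above the threshold, it cannot be improved even under sparsity, nearly perfect conditioning, irrepresentability, and strong edges.

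Three points remain open. The exponent $9$ in Theorem 3 comes from our treatment of small tuning parameters and is probably not necessary. For Ising models, we locate the threshold only between $rd=c$ and $rd=1$. For these models, we also do not treat tuning parameters below the noise level.

## References

Bauerschmidt, R. & Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276**, 2582–2588.

Bellec, P. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.

Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P., Ritov, Y. & Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

Brascamp, H. & Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**, 366–389.

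Dalalyan, A., Hebiri, M. & Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552–581.

Dudík, M., Phillips, S. & Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* **8**, 1217–1260.

Eldan, R., Koehler, F. & Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* **182**, 1035–1051.

Foygel, R. & Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for $\ell_1$-regularized regression. arXiv:1108.0373.

Friedman, J., Hastie, T. & Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**, 432–441.

Janková, J. & van de Geer, S. (2018). Inference in high-dimensional graphical models. arXiv:1801.08512.

Kelner, J., Koehler, F., Meka, R. & Moitra, A. (2019). Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.

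Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31**, 16–30.

Loh, P.-L. & Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455–2482.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* **78**, 880–884.

Oymak, S. & Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* **16**, 965–1029.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. **1206**, 167–241.

Ravikumar, P., Wainwright, M., Raskutti, G. & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* **5**, 935–980.

Rothman, A., Bickel, P., Levina, E. & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* **2**, 494–515.

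Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuan, M. & Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* **94**, 19–35.

Zhang, Y., Wainwright, M. & Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11**, 752–799.

Zhuang, R. & Lederer, J. (2017). Maximum regularized likelihood estimators: a general prediction theory and applications. arXiv:1710.02950.

## Appendix A. Proof of Theorem 1

Put $\Delta:=\widehat\Lambda_r-\Lambda^*$ and $e:=u(\Lambda^*)-\langle Z,\Lambda^*\rangle$. Admissibility gives $u(\widehat\Lambda_r)-u(\Lambda^*)\ge\langle Z,\Delta\rangle-e$. Therefore,
$$
-G_r=\ell(\widehat\Lambda_r)+\langle W,\Delta\rangle+r\big(u(\widehat\Lambda_r)-u(\Lambda^*)\big)\ge\ell(\widehat\Lambda_r)+\langle V,\Delta\rangle-re.
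$$
Multiply by $t$, and use $-\langle tV,\Delta\rangle\le J(tV)+\ell(\widehat\Lambda_r)$. ∎

## Appendix B. Proofs for the Examples

We first construct the hard instances and prove a deterministic lower bound for them. Throughout, $A$ is the entrywise sign matrix of $\Lambda^*$ with its diagonal entries replaced by $\omega$. The support of $\Lambda^*$ is $E$, and $M_E$ is the matrix $M$ with all entries outside $E$ set to zero.

**Lemma B1 (hard instances).** *For $\epsilon\in(0,1/10]$, there is a $\tau\in(0,1]$ with the following property. Let $m\ge m_0:=\lceil\epsilon^{-4}\rceil$ be an integer, let $k\in\{1,4,16,\dots\}$, and suppose that $b:=km\le p$. Put $\rho:=m\sqrt k$ and $\theta:=\sqrt{1+\epsilon}$. Then there are matrices $\Lambda^*\in\mathcal U(1+\epsilon,b)$ and $P\succeq0$, block diagonal with the same blocks of size $b$ or $1$, such that:*

*(a) $\Lambda^*$ has no zeros inside its blocks, and all diagonal entries of $(\Lambda^*)^{-1}$ equal $\theta$;*

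*(b) $|P_{ij}|\le|\Lambda^*_{ij}|$ for $i\ne j$, and hence $u(\Lambda^*+P)=u(\Lambda^*)+\langle A,P\rangle$;*

*(c) $\operatorname{tr}P\ge\tau p/\sqrt m$;*

*(d) $\|A\|\le2\rho$ and $\langle A,P\rangle\le-(1-\epsilon)\rho\operatorname{tr}P$.*

*Proof.* We find a matrix with small norm and mostly positive entries, combine it with a Hadamard matrix, and verify the claims.

*Step 1 (unbalanced signs).* Let $q:=\epsilon/8$. Let $B_0$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, equal to $q$ with probability $1-q$ and to $q-1$ otherwise. The entries are centered and bounded by one. Hence $\mathbb E\|B_0\|\le C_0\sqrt m$ for an absolute constant $C_0\ge1$ (Vershynin, 2018, Section 4.4).

By Markov's inequality, some realization has $\|B_0\|\le4C_0\sqrt m$ and at most $2qm^2$ negative entries. For this realization, $B:=B_0/(4C_0\sqrt m)$ satisfies
$$
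\|B\|\le1,\qquad|B_{ij}|\ge\frac q{4C_0\sqrt m},\qquad\sum_{i,j}\operatorname{sign}B_{ij}\ge(1-\epsilon/2)m^2.
$$

*Step 2 (construction).* Let $H$ be the $k\times k$ Kronecker power of $2I_4-\mathbf 1\mathbf 1^\top$, with $H=1$ if $k=1$. This matrix is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $H^2=kI$. Thus $\Pi:=(I+H/\sqrt k)/2$ is an orthogonal projection with
$$
\operatorname{sign}\Pi=H,\qquad H\Pi=\sqrt k\,\Pi,\qquad\operatorname{tr}\Pi\ge k/2.
$$
Define $\eta$ by $(1+\eta)/(1-\eta)=\theta$. Let $\Lambda_0$ have $\lfloor p/b\rfloor$ diagonal blocks equal to $I-\eta\,\Pi\otimes B$, followed by ones on the rest of the diagonal. Let $\Gamma$ be the positive diagonal matrix with $\Gamma_{ii}^2=(\Lambda_0^{-1})_{ii}$, and set $\Lambda^*:=\Gamma\Lambda_0\Gamma/\theta$. Let $P$ equal
$$
\frac{\eta q}{8C_0\sqrt m}\;\Pi\otimes\mathbf 1\mathbf 1^\top
$$
on each block of size $b$, and zero elsewhere.

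*Step 3 (verification).* The spectra of $\Lambda_0$ and $\Gamma^{-2}$ lie in $[1-\eta,1+\eta]$, so the spectrum of $\Lambda^*$ lies in $[\theta^{-2},1]$. Claim (a) holds by construction. Claim (b) follows from $|\Lambda^*_{ij}|\ge|(\Lambda_0)_{ij}|/2$ and Step 1. The large blocks cover at least $p/2$ coordinates, which gives (c) with $\tau=\eta q/(32C_0)$.

On a large block, $A$ differs from $-H\otimes\operatorname{sign}B$ by a diagonal matrix of norm at most $2\le\epsilon\rho/2$. Moreover, $\|H\otimes\operatorname{sign}B\|\le\rho$, and
$$
\langle H\otimes\operatorname{sign}B,\ \Pi\otimes\mathbf 1\mathbf 1^\top\rangle
\ge\sqrt k\,(\operatorname{tr}\Pi)(1-\epsilon/2)m^2
=(1-\epsilon/2)\,\rho\operatorname{tr}(\Pi\otimes\mathbf 1\mathbf 1^\top).
$$
This proves (d). ∎

For these instances, $W_E$ is the noise inside the blocks. We denote by $N_r$ the soft-thresholded noise outside the blocks:
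$$
(N_r)_{ij}:=\operatorname{sign}(W_{ij})\,(|W_{ij}|-r)_+\,\mathbb 1\{(i,j)\notin E\}.
$$
It satisfies
$$
\langle W,N_r\rangle-r\|N_r\|_1=\|N_r\|_F^2.\tag{B1}
$$

**Lemma B2 (deterministic lower bound).** *Consider the Gaussian or the Ising model with $\Lambda^*$ from Lemma B1. Suppose that $r\rho\ge1+5\epsilon$ and $\|W_E\|\le m^{-1/4}$. There is a $c>0$, depending only on $\epsilon$, such that:*

*(a) $\|\widehat\Lambda_r-\Lambda^*\|_F^2\ge cp$, and at least $c\,bp$ non-zero entries of $\Lambda^*$ are estimated as zero or with the wrong sign;*

*(b) $\ell(\widehat\Lambda_r)\ge cp/\sqrt m$, provided that $N_r=0$, or that the model is Gaussian and $\|N_r\|\le1$.*

*Proof.* We show that $P$ is a direction of steep descent. The optimality condition then gives (a), and Theorem 1 gives (b).

By Lemmas D1 and D2, both models satisfy $\Sigma\preceq(1+\epsilon)I$. These lemmas also provide an absolute constant $L\ge1$ such that $J(V)\le L\|V\|_F^2$ whenever $\|V\|\le1/L$. In the Ising case, $V$ must have zero diagonal.

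*Step 1 (descent direction).* Since $m^{-1/4}\le\epsilon$, we have $\langle S,P\rangle=\langle\Sigma+W_E,P\rangle\le(1+2\epsilon)\operatorname{tr}P$. Also, $(1-2\epsilon)r\rho\ge(1-2\epsilon)(1+5\epsilon)\ge1+2\epsilon$. Parts (c) and (d) of Lemma B1 therefore give
$$
\langle S+rA,P\rangle\le-\epsilon\,r\rho\operatorname{tr}P\le-\epsilon\tau\,r\rho\,p/\sqrt m.\tag{B2}
$$

*Step 2 (sign errors).* Let $\widehat\Sigma\succeq0$ be the second-moment matrix of the fitted model. Because $\nabla a(\widehat\Lambda_r)=-\widehat\Sigma$, the optimality condition reads $\widehat\Sigma=S+r\widehat Z$ with $\widehat Z\in\partial u(\widehat\Lambda_r)$. Combining $\langle\widehat\Sigma,P\rangle\ge0$ with (B2) and $\rho/\sqrt m=\sqrt b$ gives
$$
\langle\widehat Z-A,P\rangle\ge\epsilon\tau p\sqrt b.
$$
Let $\mathcal E$ be the set of off-diagonal positions in $E$ at which the sign of $\widehat\Lambda_r$ differs from that of $\Lambda^*$. On the rest of $E$, we have $\widehat Z=A$. By Lemma B1(b) and the Cauchy–Schwarz inequality,
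$$
\epsilon\tau p\sqrt b\le2\|\Lambda^*_{\mathcal E}\|_1\le2\sqrt{|\mathcal E|}\,\|\Lambda^*_{\mathcal E}\|_F.
$$
Now $|\mathcal E|\le bp$ and $\|\Lambda^*_{\mathcal E}\|_F^2\le\min\{p,\|\widehat\Lambda_r-\Lambda^*\|_F^2\}$. Both claims in (a) follow.

*Step 3 (gain).* Write $N:=N_r$, and consider $\Lambda':=\Lambda^*+P-N/8$, which belongs to $\mathcal L$. Adding $P\succeq0$ decreases $\exp(-x^\top\Lambda x/2)$ pointwise, so $a(\Lambda')\le a(\Lambda^*-N/8)$. Lemma B1(b) and (B1) then yield
$$
F_r(\Lambda')-F_r(\Lambda^*)\le\langle S+rA,P\rangle-\tfrac18\|N\|_F^2+\ell(\Lambda^*-N/8).
$$
The last term vanishes if $N=0$. In the Gaussian case with $\|N\|\le1$, Lemma D1 bounds it by $\|\Sigma\|^2\|N\|_F^2/64\le\|N\|_F^2/16$. Hence
$$
G_r\ge\epsilon\tau\,r\rho\,p/\sqrt m+\|N\|_F^2/16.
$$

*Step 4 (loss).* The matrix $Z:=A+(N-W+W_E)/r$ is admissible and satisfies $\langle Z,\Lambda^*\rangle=u(\Lambda^*)$. It gives $V=W_E+rA+N$, which has zero diagonal in the Ising case. Using $r\rho\ge1$ and $\|A\|_F^2\le bp=\rho^2p/m$, we find
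$$
\|V\|\le4r\rho,\qquad
\|V\|_F^2\le\frac{2p}{\sqrt m}+\frac{2(r\rho)^2p}{m}+\|N\|_F^2\le\frac{4r\rho}{\epsilon\tau}\,G_r.
$$
Choose $t:=\epsilon\tau/(8Lr\rho)<1$. Then $\|tV\|\le1/L$, and so $J(tV)\le Lt^2\|V\|_F^2\le tG_r/2$. The second inequality in (1) gives
$$
\ell(\widehat\Lambda_r)\ge\frac{tG_r}2\ge\frac{(\epsilon\tau)^2}{16L}\cdot\frac p{\sqrt m}.\qquad∎
$$

**Lemma B3 (block sizes).** *Let $\gamma\in(0,1)$, $d\ge m_0$, and $(1+\gamma)/d\le r\le1/\sqrt d$. Then $k$ and $m$ in Lemma B1 can be chosen such that*
$$
d/2\le b\le d,\qquad r\rho\ge1+\gamma,\qquad\frac1{\sqrt m}\ge\frac{r\sqrt d}{2\sqrt{m_0}}.
$$

*Proof.* Let $k$ be the largest power of $4$ for which $m:=\lfloor d/k\rfloor$ satisfies $m\ge m_0$ and $rm\sqrt k\ge1+\gamma$. The value $k=1$ qualifies, and the first two claims are immediate.

Replacing $k$ by $4k$ replaces $m$ by $\lfloor m/4\rfloor\ge m/8$. By maximality, either $m<4m_0$ or $r\rho<8$. In the first case, the third claim follows from $r\sqrt d\le1$. In the second case, $\rho=\sqrt{mb}\ge\sqrt{md/2}$ gives $1/\sqrt m\ge r\sqrt d/12$, which suffices because $m_0\ge10^4$. ∎

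**Proof of Theorems 2 and 4.** We treat the two upper bounds and then the lower bound. We work on the event of Lemma C2. If $C$ in (2) is large enough, this event implies $\|W\|_\infty\le r\le1/4$.

*Step 1 (below the threshold).* Take $Z:=A-(W-W_E)/r$. It is admissible, satisfies $\langle Z,\Lambda^*\rangle=u(\Lambda^*)$, and gives
$$
V=W_E+rA,\qquad\|V\|_F^2\le4r^2dp,\qquad\|V\|\le\|W_E\|+rd\le2rd.\tag{B3}
$$
In the Gaussian case, $\|W_E\|\le C_1\sqrt{d\log p/n}\le C_1/C\le\gamma/2$, so that $\|V\|\le1-\gamma/2$. With $t=1+\gamma/4$, we have $\|tV\|\le1-\gamma/4$. Lemma D1 and (1) give
$$
\ell(\widehat\Lambda_r)\le\frac4\gamma\cdot\frac{2t^2}\gamma\cdot4r^2dp\le\frac{50}{\gamma^2}\,r^2dp.
$$
In the Ising case, let $L$ be the constant in Lemma D2. If $rd\le1/(4L)$, then (1) with $t=2$ gives $\ell(\widehat\Lambda_r)\le16Lr^2dp$.

*Step 2 (penalty bound).* Let $Z$ be the off-diagonal part of $-W/r$, so that $V$ is the diagonal part of $W$. Then $J(2V)\le4r^2p$: this follows from Lemma D1 in the Gaussian case and from $V=0$ in the Ising case. Theorem 1 with $t=2$ gives
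$$
\ell(\widehat\Lambda_r)\le4r^2p+4ru(\Lambda^*)\le5r\sqrt d\,p.
$$

*Step 3 (lower bound).* Put $\epsilon:=\min\{1/10,\gamma/5,\kappa-1\}$, and take $\Lambda^*\in\mathcal U(\kappa,d)$ from Lemmas B1 and B3. Then $N_r=0$ and $r\rho\ge1+5\epsilon$. For $C\ge2C_1\sqrt{m_0}$, we also have $\|W_E\|\le C_1r\sqrt d/C\le m^{-1/2}$. Lemma B2 applies, and Lemma B3 turns its conclusions into those of the theorems. ∎

**Proof of Theorem 3.** We split the tuning parameters at the level $r_1$ of Lemma C3. Above $r_1$, the loss comes from the signs, and below $r_1$, it comes from the noise. Constants may change from line to line and depend only on $\kappa$.

*Step 1 (setup).* Put $\gamma:=1/2$ and $\epsilon:=\min\{1/10,\kappa-1\}$. The level $r_1$ does not depend on $k$ or $m$, and it lies between $\frac12\sqrt{\log p/n}$ and $2\sqrt{\log p/n}$. For large $p$, the assumptions give
$$
d\ge(\log p)^8\ge m_0,\qquad r_1d\ge3/2,\qquad\sqrt{d\log p/n}\le(\log p)^{-4}.
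$$
We can thus take $\Lambda^*$ from Lemmas B1 and B3 with $r=r_1$. This gives $1/\sqrt m\ge c\sqrt{d\log p/n}$.

We work on the intersection of the events in Lemmas C2 and C3, which has probability at least $0.9$. There, $\|W_E\|\le C_1\sqrt{d\log p/n}\le m^{-1/4}$ for large $p$.

*Step 2 ($r\ge r_1$).* We have $r\rho\ge3/2\ge1+5\epsilon$ and $\|N_r\|\le1$. Lemma B2 gives both claims for all such $r$ simultaneously.

*Step 3 ($r<r_1$).* Let $\widehat\Sigma:=\widehat\Lambda_r^{-1}$. The optimality condition is $\widehat\Sigma-\Sigma=W+r\widehat Z$ with $\|\widehat Z\|_\infty\le1$. By (B1) and Lemma C3,
$$
\langle N_{r_1},\widehat\Sigma-\Sigma\rangle\ge\|N_{r_1}\|_F^2\ge cp/(\log p)^2.
$$
Since $\|N_{r_1}\|\le1$, the nuclear norm of $\widehat\Sigma-\Sigma$ obeys the same lower bound. This norm equals $2\operatorname{tr}(\Sigma-\widehat\Sigma)_++\operatorname{tr}(\widehat\Sigma-\Sigma)$, where $(\cdot)_+$ is the positive spectral part. Moreover,
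$$
\operatorname{tr}(\widehat\Sigma-\Sigma)\le p(\|W\|_\infty+r_1)\le Cp/(\log p)^4.
$$
Hence $\operatorname{tr}(\Sigma-\widehat\Sigma)_+\ge cp/(\log p)^2$ for large $p$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $R:=\Sigma^{1/2}\widehat\Lambda_r\Sigma^{1/2}$, and put $w_i:=(1-1/\lambda_i)_+$. From $\Sigma-\widehat\Sigma\preceq\Sigma^{1/2}(I-R^{-1})_+\Sigma^{1/2}$, we get $\operatorname{tr}(\Sigma-\widehat\Sigma)_+\le2\sum_iw_i$. The Cauchy–Schwarz inequality then gives $\sum_iw_i^2\ge cp/(\log p)^4$.

For $\lambda\ge1$, comparing derivatives shows that $\lambda-1-\log\lambda\ge(1-1/\lambda)^2/2$. Also, $\lambda-1\ge1-1/\lambda$. Therefore,
$$
\ell(\widehat\Lambda_r)\ge\frac12\sum_iw_i^2,\qquad
\|\widehat\Lambda_r-\Lambda^*\|_F^2\ge\frac14\|R-I\|_F^2\ge\frac14\sum_iw_i^2.
$$
Both claims follow because $(\log p)^{-4}\ge\sqrt{d\log p/n}$. ∎

## Appendix C. Empirical Process Terms

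**Lemma C1 (entrywise transforms of a Gaussian sample covariance).** *Consider the Gaussian model with $\Sigma\preceq\kappa I$ and $p\ge2$. For at most $p^2$ indices $l$, let $M_l$ be the matrix with entries $\phi_{lij}(S_{ij})$. Here, the functions $\phi_{lij}=\phi_{lji}$ are $1$-Lipschitz and piecewise linear with finitely many pieces. Define*
$$
D:=\max_{l,j}\#\{i:\phi'_{lij}(S_{ij})\ne0\},\qquad y:=\frac{(\mathbb ED^2)^{1/2}\log p}n.
$$
*Then $\mathbb E\max_l\|M_l-\mathbb EM_l\|\le C\kappa(\sqrt y+y)$ for an absolute constant $C$.*

*Proof.* We linearize the problem and then bound a Gaussian matrix conditionally on the data.

*Step 1 (linearization).* Let $X$ be the $n\times p$ data matrix, and let $X'$ be an independent copy. The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that
$$
\mathbb E\|\Psi(X)-\mathbb E\Psi(X)\|\le\frac\pi2\,\mathbb E\|\Psi'(X)[X']\|
$$
for locally Lipschitz maps $\Psi$ into a finite-dimensional normed space. We apply it to the direct sum of the $M_l$. The derivative of $M_l$ in direction $X'$ is $(Y_l+Y_l^\top)/n$, where
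$$
(Y_l)_{ij}:=\phi'_{lij}(S_{ij})\,(X^\top X')_{ij}.
$$
It thus suffices to bound $(\pi/n)\,\mathbb E\max_l\|Y_l\|$. By Jensen's inequality, adding independent $\mathcal N(0,\kappa I-\Sigma)$ rows to $X'$ can only increase this quantity. We may therefore assume that $X'$ has independent $\mathcal N(0,\kappa)$ entries.

*Step 2 (conditional bound).* Let $X_U$ be the submatrix with columns in $U$, and put $\zeta:=\max_{|U|\le D}\|X_U\|$. Given $X$, the columns of $Y_l$ are independent centered Gaussian vectors. The covariance of column $j$ is at most $\kappa\zeta^2$ times the diagonal matrix with entries $\phi'_{lij}(S_{ij})^2$. By symmetry of the $\phi_{lij}$, both $\mathbb E(Y_lY_l^\top\mid X)$ and $\mathbb E(Y_l^\top Y_l\mid X)$ have norm at most $v:=\kappa\zeta^2D$.

A centered Gaussian $s\times s$ matrix with these two variances bounded by $v$ has expected norm at most $\sqrt{2v\log(2s)}$ (Tropp, 2015, Theorem 4.1.1). Applied to the direct sum, this gives
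$$
\mathbb E\big(\max_l\|Y_l\|\bigm|X\big)\le C\zeta\sqrt{\kappa D\log p}.
$$

*Step 3 (integration).* For each $U$ and $s>0$, we have $\mathbb P\{\|X_U\|>\sqrt\kappa(\sqrt n+\sqrt{|U|}+s)\}\le e^{-s^2/2}$. There are at most $p^j$ sets of size $j$. A union bound therefore shows that
$$
\xi:=\max_{U\ne\emptyset}\frac{\|X_U\|}{\sqrt{\kappa(n+|U|\log p)}}
$$
satisfies $\mathbb E\xi^2\le C$. Insert $\zeta\le\xi\sqrt{\kappa(n+D\log p)}$ into Step 2, and apply the Cauchy–Schwarz inequality. ∎

**Lemma C2 (noise on the support).** *Let $\Lambda^*\in\mathcal U(\kappa,d)$, $p\ge2$, and $n\ge d\log p$. There is a $C_1$, depending only on $\kappa$, such that with probability at least $0.97$,*
$$
\|W\|_\infty\le C_1\sqrt{\log p/n}\qquad\text{and}\qquad\|W_E\|\le C_1\sqrt{d\log p/n}.
$$
*For Ising models, the second bound is claimed only for the instances of Lemma B1.*

*Proof.* The first bound follows from Bernstein's inequality and a union bound. In the Gaussian case, the second follows from Lemma C1 with $\phi_{ij}(s)=s\,\mathbb 1\{(i,j)\in E\}$ and Markov's inequality.

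In the Ising case, each block of $W_E$ is an average of independent centered matrices. These have norm at most $d$ and, by Lemma D2, variance at most $\kappa d$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), summed over the blocks, gives
$$
\mathbb P(\|W_E\|>s)\le2p\exp\Big(-\frac{ns^2}{2d(\kappa+s/3)}\Big).\qquad∎
$$

**Lemma C3 (noise off the support).** *There are absolute constants $\beta,c>0$ such that the following holds for all large $p$ and $d(\log p)^9\le n\le\sqrt p$. Consider the Gaussian model with an instance of Lemma B1 that has $b\le d$. With $g$ standard normal, define $z$ and $r_1$ by*
$$
p\,\mathbb P(|g|>z)=\beta n/\log p,\qquad r_1:=\theta z/\sqrt n.
$$
*Then $\frac12\sqrt{\log p/n}\le r_1\le2\sqrt{\log p/n}$, and with probability at least $0.95$,*
$$
\sup_{r\ge r_1}\|N_r\|\le1\qquad\text{and}\qquad\|N_{r_1}\|_F^2\ge cp/(\log p)^2.
$$

*Proof.* We count the entries above the level $r_1$ and deduce both norm bounds from the counts. The symbol $\asymp$ hides absolute constants that do not depend on $\beta$, and $p$ is large given $\beta$.

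*Step 1 (counts).* Put $D_0:=\beta n/\log p$. Since $1\le D_0\le\sqrt p$, Gaussian tail bounds give $\frac12\sqrt{\log p}\le z\le\sqrt{2\log p}$. This proves the bounds on $r_1$.

Fix $i$. We have $|S_{ii}/\theta-1|\le1/\log p$, except with probability at most $2\exp\{-n/(8\log^2p)\}\le p^{-10}$. Condition on an $i$th data column with this property. For $j$ outside the block of $i$, the variable $W_{ij}=S_{ij}$ is then $\mathcal N(0,\theta S_{ii}/n)$.

In standard units, both $r_1$ and $r_2:=r_1(1+1/\log p)$ equal $z+O(1/z)$. By Mills' ratio, $|W_{ij}|$ exceeds each of these levels with probability $\asymp D_0/p$. For each level, the number of exceedances in row $i$ is a sum over the other blocks of conditionally independent variables in $[0,d]$, and its mean is $\asymp D_0$.

Since $D_0/d\ge\beta(\log p)^8$, Chernoff's bound puts this number within a factor two of its mean, except with probability at most $p^{-10}$. Hence, with probability at least $1-3p^{-9}$, every row has $\asymp D_0$ off-block entries above each of the two levels.

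*Step 2 (Frobenius norm).* On this event, $\|N_{r_1}\|_F^2$ is at least a constant times
$$
pD_0(r_2-r_1)^2\asymp\beta p/(\log p)^2.
$$

*Step 3 (operator norm).* Apply Lemma C1 to the matrices $N_r$ with $r$ in the grid $\{r_1+l/(2p):l=0,\dots,2p\}$. They are centered because the off-block entries of $S$ are symmetrically distributed. Step 1 and $D\le p$ give $\mathbb ED^2\le CD_0^2$, and so $y\le C\beta$. For a small absolute $\beta$, Markov's inequality shows that all these matrices have norm at most $1/2$ with probability at least $0.98$.

The bound $\|N_r-N_{r'}\|\le p|r-r'|$ extends this to $\|N_r\|\le1$ on $[r_1,r_1+1]$. For larger $r$, we have $N_r=0$ unless $\|W\|_\infty>1$. The probability of the latter event tends to zero by Bernstein's inequality. ∎

## Appendix D. Properties of the Rate Functions

Let $\psi(\mu):=\mu-\log(1+\mu)$, applied to symmetric matrices through their eigenvalues. Since $\psi(\mu)=\int_0^\mu s/(1+s)\,ds$, we have
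$$
\psi(\mu)\le\frac{\mu^2}{2\delta}\qquad\text{for }\mu\ge\delta-1\text{ and }\delta\in(0,1].\tag{D1}
$$

**Lemma D1 (Gaussian models).** *We have $\ell(\Lambda^*+\Delta)=\operatorname{tr}\psi(\Sigma^{1/2}\Delta\Sigma^{1/2})$. This is at most $\|\Sigma\|^2\|\Delta\|_F^2$ if $\|\Sigma\|\|\Delta\|\le1/2$. If $\Lambda^*\preceq I$ and $\|V\|\le1-\delta$ with $\delta\in(0,1]$, then $J(V)\le\|V\|_F^2/(2\delta)$.*

*Proof.* Up to a constant, $a(\Lambda)=-\log\det\Lambda$, which gives the formula for $\ell$. Under the assumptions on $V$, the matrix $\Sigma+V$ is positive definite. The supremum defining $J(V)$ is attained at $\Lambda=(\Sigma+V)^{-1}$ and equals $\operatorname{tr}\psi(\Sigma^{-1/2}V\Sigma^{-1/2})$. Both bounds now follow from (D1). ∎

**Lemma D2 (Ising models).** *Suppose that $\kappa^{-1}I\preceq\Lambda^*\preceq I$. Then $\Sigma\preceq\kappa I$. Moreover, there is an $L\ge1$, depending only on $\kappa$, such that $J(V)\le L\|V\|_F^2$ for every symmetric $V$ with zero diagonal and $\|V\|\le1/L$.*

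*Proof.* We write the spins as signs of shifted Gaussian variables, correlate these variables to obtain the second moments $\Sigma+V$, and bound the cost. The first step is the Hubbard–Stratonovich decomposition, as used by Bauerschmidt & Bodineau (2019). Inverting the effect of Gaussian rounding on correlations is an idea of Krivine (1979).

*Step 1 (mixture of products).* Let $Q:=I-\Lambda^*$, so that the law of $X$ is proportional to $\exp(x^\top Qx/2)$. Put $Y:=Q^{1/2}X+\xi$ with an independent standard normal vector $\xi$, and let $h:=Q^{1/2}Y$. Given $Y$, the spins are independent with means $\tanh h_i$.

The vector $Y$ is centered, and its density is proportional to $e^{-|y|^2/2}\prod_i\cosh((Q^{1/2}y)_i)$. The negative logarithm of this density has Hessian at least $I-Q\succ0$. By the inequality of Brascamp & Lieb (1976), the covariance is then at most the inverse of this matrix:
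$$
I+Q^{1/2}\Sigma Q^{1/2}=\operatorname{Cov}Y\preceq(I-Q)^{-1}\preceq\kappa I.
$$
This gives $\mathbb Eh_i^2\le\kappa$. For invertible $Q$, it also gives $\Sigma\preceq(I-Q)^{-1}\preceq\kappa I$. For singular $Q$, apply the argument to $Q+sI$, which defines the same model, and let $s\downarrow0$.

Define $v_i$ by $2\Phi(v_i)-1=\tanh h_i$, where $\Phi$ is the standard normal distribution function. We can then represent $X_i=\operatorname{sign}(g_i+v_i)$, with $g$ standard normal and independent of $Y$.

*Step 2 (correlated rounding).* Let $c_l(v)$ be the coefficients of $\operatorname{sign}(\cdot+v)$ in the orthonormal Hermite basis. They satisfy $|c_l(v)|\le1$ and $c_1(v)=2\Phi'(v)>0$. Define
$$
\chi_i:=\mathbb 1\{|h_i|\le8\sqrt\kappa\},\qquad w_i:=\chi_i/c_1(v_i).
$$
Then $\mathbb P(\chi_i=0)\le1/64$, and $0\le w_i\le K$ for some $K\ge1$ that depends only on $\kappa$.

Let $\mathcal B$ be the set of symmetric matrices $R$ with zero diagonal and $\|R\|\le1/(8K^4)$. For $R\in\mathcal B$, change the conditional law of $g$ given $Y$ to $\mathcal N(0,I+R_w)$, where $(R_w)_{ij}:=w_iw_jR_{ij}$. This is possible because $\|R_w\|\le1/8$. Let $\pi_R$ be the resulting law of $X$. By Mehler's formula, its second-moment matrix is $\Sigma+\Psi(R)$, where
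$$
\Psi(R):=\sum_{l\ge1}\mathbb E\big[U_lR^{\circ l}U_l\big],\qquad U_l:=\operatorname{diag}\big(c_l(v_i)w_i^l\big),
$$
and $R^{\circ l}$ is the entrywise power. Note that $U_1=\operatorname{diag}(\chi_i)$.

*Step 3 (inversion).* For every unit vector $e$, we have $\mathbb E|(I-U_1)e|\le1/8$. The identity $R-U_1RU_1=(I-U_1)R+U_1R(I-U_1)$ therefore gives
$$
\|R-\mathbb E[U_1RU_1]\|\le\|R\|/4.
$$
By Schur's inequality $\|R^{\circ l}\|\le\|R\|^l$, the terms with $l\ge2$ have total norm at most $2K^4\|R\|^2\le\|R\|/4$. Thus $\|R-\Psi(R)\|\le\|R\|/2$. Entry by entry, the same argument gives
$$
|R_{ij}-\Psi(R)_{ij}|\le\big(\tfrac1{32}+\tfrac14\big)|R_{ij}|\le|R_{ij}|/2.
$$
If $\|V\|\le1/(16K^4)$, the continuous map $R\mapsto V+R-\Psi(R)$ sends $\mathcal B$ into itself. Brouwer's theorem provides an $R\in\mathcal B$ with $\Psi(R)=V$. The entrywise bound shows that $\|R\|_F\le2\|V\|_F$.

*Step 4 (cost).* The data processing inequality and (D1) give
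$$
2\,\mathrm{KL}(\pi_R\|f_{\Lambda^*})\le\mathbb E\operatorname{tr}\psi(R_w)\le K^4\|R\|_F^2\le4K^4\|V\|_F^2.
$$
For every symmetric $\Delta$, the Gibbs variational principle gives
$$
\ell(\Lambda^*+\Delta)=\langle\Sigma,\Delta\rangle+2\log\mathbb E\,e^{-X^\top\Delta X/2}
\ge-\langle V,\Delta\rangle-2\,\mathrm{KL}(\pi_R\|f_{\Lambda^*}).
$$
Hence $J(V)\le4K^4\|V\|_F^2$, and the lemma holds with $L=16K^4$. ∎
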